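# Conservative Synthetic Data by Clustering Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) synthetic data is useful only if a model that does well on it also does well on the real data. Zhou, Zhou, Mirrokni, Epasto and Cohen-Addad generate synthetic embeddings by clustering and placing a Gaussian on each cluster. They prove that the synthetic loss approximately bounds the real loss from above, provided the data comes from a well-separated Gaussian mixture model (GMM). We ask whether this one-sided guarantee needs any model of the data. For losses that are convex in the embedding, it does not.

We show that every distribution on the unit ball, in any dimension, can be split into $K$ clusters so that Gaussians of covariance $O(1/\log K)\cdot I$ at the centroids dominate it in the convex order. We then give a DP algorithm, running in time $O(n^{3/2}d)$, that releases such a mixture for an arbitrary dataset. Up to a factor $1+o(1)$, and for all nonnegative convex losses at once, the synthetic loss lies between the real loss and the real loss under Gaussian perturbation of variance $O(1/\log n)$ per coordinate. This holds at constant privacy parameters once $n\ge d^{1/2+\Omega(1)}$, and the variance is optimal up to a constant factor.

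## 1 Introduction

A private synthetic dataset is released once and then used by many analysts, who choose their models and losses after seeing it. They cannot return to the sensitive data to validate what they have trained. The number they can compute is the synthetic loss, and the dangerous failure is for that number to be too small.

Zhou et al. [ZZM+25] propose a simple generator for embeddings: run DP $k$-means, estimate a mean and a covariance in each cluster, and sample from the resulting GMM. Their utility theorem addresses exactly this failure. It bounds the real loss by the synthetic loss plus a small error. The proof assumes that each class is a mixture of Gaussians with covariances at most $s^2I$ and with means separated by about $s\sqrt{d/w_{\min}}$, where $w_{\min}$ is the smallest weight. It then learns all the parameters.

Real embeddings need not be Gaussian or separated. Moreover, parameter learning gives a two-sided approximation, while the theorem states only one side. This suggests our question:

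> Can clustering followed by Gaussian sampling produce synthetic data whose loss is an upper bound on the real loss, for *every* dataset?

### 1.1 Problem Definition

For a distribution $P$ on $\mathbb R^d$, let $P^\sigma=P*\mathcal N(0,\sigma^2I)$. We call $\sigma$ the *blur*. If $\nu$ has $K$ atoms, then $\nu^\sigma$ is a spherical GMM with $K$ components. We write $P\preceq Q$, the *convex order*, if $\mathbb E_Pf\le\mathbb E_Qf$ for every convex $f:\mathbb R^d\to\mathbb R$.

An upper bound alone can be met by a very wide Gaussian, so we also require tightness.

**Definition 1.1.** A distribution $Q$ is *$(\sigma,\alpha)$-conservative* for $P$ if every convex $f:\mathbb R^d\to[0,\infty)$ satisfies
$$\mathbb E_Pf\le(1+\alpha)\,\mathbb E_Qf\qquad\text{and}\qquad \mathbb E_Qf\le(1+\alpha)\,\mathbb E_{P^\sigma}f .$$

There is no additive error and no bound on $f$ or its Lipschitz constant. Let $\hat\theta$ minimize the expectation under $Q$ of a nonnegative loss $\ell(x;\theta)$ that is convex in $x$. Then
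$$\mathbb E_P\,\ell(\cdot;\hat\theta)\le(1+\alpha)\,\mathbb E_Q\,\ell(\cdot;\hat\theta)\le(1+\alpha)^2\inf_\theta\mathbb E_{P^\sigma}\,\ell(\cdot;\theta).$$
So the synthetic loss certifies the real loss, and synthetic training competes with non-private training on noise-augmented data.

**Loss functions.** The class contains linear heads of any norm with cross-entropy, hinge, squared or exponential loss. It is closed under taking tails $(f-t)_+$ and worst-case perturbations $\sup_{\|z\|\le r}f(x+z)$. For $f(x)=\phi(Wx)$ with $\phi$ 1-Lipschitz, the blur adds at most $\sigma\|W\|_F$, whatever the dimension. For labeled data with public class sizes, our algorithms can be run on each class.

**Matching moments is not enough.** If $P\preceq Q$ and the second moments agree, then $P=Q$ by Strassen's martingale coupling [Str65]. Hence a moment-matched GMM never dominates the data unless it equals the data. The Gaussians must be wider than the clusters, and the question is by how much.

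### 1.2 Our Contributions

The *centroid measure* of a partition places the mass of each cell at its mean. Our first result does not involve privacy.

**Theorem 1.2 (Informal Domination; See Theorems B.2 and B.5).** *Every distribution $P$ on the unit ball has a partition into at most $K$ cells whose centroid measure $\nu$ satisfies*
$$\nu\preceq P\preceq\nu^\sigma,\qquad \sigma=O\big(1/\sqrt{\log K}\big).$$
*This rate is optimal. Moreover, suppose a distribution $P$, bounded or not, admits such a sandwich with $k$ atoms and blur $\sigma_0$. Then a refinement of its optimal $k$-means partition gives one with entropy at most $2\log k$ and blur $O(\sigma_0)$.*

Our main result achieves the same rate privately and efficiently.

**Theorem 1.3 (Informal Private Generation; See Theorems B.1 and B.6).** *Let $N=\tilde\Theta(\varepsilon n/\sqrt d)$ be large. Algorithm 1 is $(\varepsilon,\delta)$-DP and runs in time $O(n^{3/2}d)$. For every dataset of $n$ points in the unit ball, with high probability it outputs a spherical GMM that is $\big(O(1/\sqrt{\log N}),\,N^{-\Omega(1)}\big)$-conservative. For i.i.d. data, the same guarantee is available for the population.*

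When $N\ge(\varepsilon n)^{\Omega(1)}$, the blur cannot be improved.

**Theorem 1.4 (Informal Lower Bound; See Theorem C.1).** *Every DP algorithm with conservative output needs blur $\Omega(1/\sqrt{\log\varepsilon n})$, already for $d=1$. For $d\ge C\log(\varepsilon n)$, this remains true if only 1-Lipschitz convex losses count and a constant additive error is allowed.*

Finally, we return to the mixture model. The Wasserstein-based guarantee of [ZZM+25] covers all Lipschitz losses, but it needs separated Gaussian components and a sample size cubic in $d$.

**Theorem 1.5 (Informal Mixtures; See Theorem B.7).** *Let $P$ be any mixture of $k$ $s$-subgaussian distributions with bounded means. An $\varepsilon$-DP algorithm, with sample size nearly linear in $kd$, outputs a $k$-component GMM $Q$ such that*
$$\mathbb E_Pf-\alpha\le\mathbb E_Qf\le\mathbb E_{P^{O(s)}}f+\alpha$$
*for all convex 1-Lipschitz $f$. No separation and no lower bound on the weights is needed. The algorithm takes exponential time.*

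### 1.3 Related Works

**DP synthetic data.** Preserving all Lipschitz losses on arbitrary data has error of order $(\varepsilon n)^{-1/d}$ [BSV24b, HVZ23], which is vacuous when $d\gg\log n$. Other guarantees concern restricted test functions [DHZ26, ZLB+24] or the convergence of Private Evolution [GFR25, MTZ26]. Relative error has been studied for finite query families, together with an additive term [GGK+25]. Private learning of GMMs [KSSU19, AMN24] gives two-sided guarantees under a Gaussian model. We know of no earlier relative guarantee for all convex losses.

**Covariance loss.** The closest work is by Boedihardjo, Strohmer and Vershynin [BSV24a]. They partition an arbitrary distribution on the ball into $K$ cells whose centroids nearly preserve its covariance, and they use this to build DP synthetic data with accurate low-order moments. Jain, Sah and Sawhney [JSS23] obtained the optimal Frobenius error $O(1/\sqrt{\log K})$.

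Theorem 1.2 contains that bound as its quadratic case. It gives $0\le\Sigma_P-\Sigma_\nu\le\sigma^2I$ as matrices. The difference has trace at most 1, so its Frobenius norm is at most $\sigma$.

**Convex order.** Dual quantization [PW12, JP22] builds finite measures that dominate a given one, at the dimension-dependent rate $K^{-1/d}$. Our key external tool is van Handel's strengthening [vH25] of Talagrand's comparison theorem, which uses a tensorization argument of Liu [Liu25]. It says that a subgaussian vector is dominated by a Gaussian. We show how to cluster an arbitrary distribution so that it applies.

**Clustering.** Our objective is entropy-constrained vector quantization [CLG89], and its analysis is an energy-increment argument as in [FK99]. Repeatedly removing a structured cluster recalls data-dependent hashing [AR15]. Random hyperplane cuts [Cha02] also underlie the DP $k$-means routine [CK21] used in [ZZM+25].

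### 1.4 Preliminaries

Standard facts are collected in Appendix A.

**Notation.** Logarithms are natural, $G$ is a standard Gaussian vector, and $C,c$ are absolute constants. For a set $B$ with $P(B)>0$, let $c_B=\mathbb E_P[X\mid X\in B]$. A random vector $X$ is *$s$-subgaussian* if
$$\Pr[|\langle u,X-\mathbb EX\rangle|>t]\le2e^{-t^2/2s^2}$$
for all unit $u$ and all $t\ge0$. A set is $s$-subgaussian if $P$ conditioned on it is.

## 2 Overview of Techniques & Utility Analysis

### 2.1 Subroutines

**Queries.** The algorithm sees the data only through estimates $(\hat p_B,\hat m_B)$ of
$$v(B)=\mathbb E_P[(1,X)\mathbf 1_B]\in\mathbb R^{d+1}.$$
A set is queried when it is first considered, and the answer is then reused.

**Potential.** For a penalty $\lambda>0$, let
$$\Psi(B)=\|c_B\|^2+\lambda\log P(B).$$
Its estimate is $\hat\Psi(B)=\|\hat m_B/\hat p_B\|^2+\lambda\log\hat p_B$ if $\hat p_B\ge e^{-5L}$, and $-\infty$ otherwise. Here $L$ is the parameter of the algorithm.

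**Cuts.** A *random halfspace* is $\{x:\langle g,x\rangle+g_0>0\}$ with $(g,g_0)\sim\mathcal N(0,I_{d+1})$.

> **Algorithm 1: Conservative Generation**
>
> **Input:** parameter $L$, failure probability $\beta$.
>
> Set $\lambda=1/L$, $\ s=16/\sqrt L$, and $\sigma_1=3c_0s$, where $c_0$ is the constant of Theorem A.1.
>
> Set $M=\lceil4e^{5L}(6L+\log(2/\beta))\rceil$ and $T=\lceil e^{12L}\log(2/\beta)\rceil$. Abort if more than $T$ queries are needed.
>
> 1. $U\gets$ the unit ball, $K\gets0$.
> 2. **While** $\hat p_U\ge e^{-3L}$:
>    - (a) $B\gets U$.
>    - (b) Draw $M$ fresh random halfspaces $H$. Query $B\cap H$ and $B\setminus H$ for each.
>    - (c) If one of these sets $B'$ has $\hat\Psi(B')\ge\hat\Psi(B)+e^{-L}$, set $B\gets B'$ and go to (b).
>    - (d) $K\gets K+1$, $\ B_K\gets B$, $\ U\gets U\setminus B$.
> 3. **Output** the mixture of $\mathcal N(\hat m_{B_j}/\hat p_{B_j},\,2\sigma_1^2I)$, $j\le K$, with weights proportional to $\hat p_{B_j}$.

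### 2.2 Synthetic Embeddings

**Stable clusters are subgaussian.** Suppose a fraction $q$ of a cluster lies at distance $t$ from its centroid in some direction. Per unit mass, cutting it off saves at least $qt^2$ in $k$-means cost and adds at most $q\log(e/q)$ in entropy. If no cut is profitable at price $\lambda$ per unit of entropy, then $q\le e^{1-t^2/\lambda}$. Thus local optimality gives subgaussian tails, whatever the data, and the comparison theorem turns these into domination.

**Finding cuts.** Searching for the best direction is too expensive. However, a standard Gaussian vector shifted by $O(\sqrt L)$ in that direction defines a good cut. An unshifted one therefore works with probability $e^{-O(L)}$, in every dimension. The candidate cuts are drawn without looking at the data, which keeps the privacy analysis simple.

**Few clusters.** The potential never decreases during a descent, and $\|c_B\|\le1$. So each cluster holds at least an $e^{-L}$ fraction of the remaining mass. The final remainder is so light that it fits inside the tail of the first cluster.

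**Absorbing the noise.** Privacy perturbs the centroids and the weights. For a nonnegative convex loss, a small shift costs only a factor close to 1 after a little more blur. This is why no additive error appears.

## 3 Limitations & Future Works

**Losses.** Convexity in the embedding is essential. Our guarantee does not cover the two-layer network trained in [ZZM+25].

**Constants.** We have not optimized the constants and report no experiments. The blur decreases slowly in $n$, necessarily so in the worst case.

**Adaptivity.** Algorithm 1 attains the worst-case blur. Attaining the instance-wise blur of Theorem 1.2 or Theorem 1.5 efficiently is left open.

## 4 Conclusion

Clustering followed by Gaussian sampling has a guarantee that needs no Gaussian model. If the clusters are stable under cuts and the Gaussians are slightly widened, the synthetic data bounds every nonnegative convex loss. With $d^{1/2+\Omega(1)}$ records, the widening that privacy requires is of the same order in $d$ dimensions as on the line.

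## A Deferred Preliminaries

### A.1 Convex Order

The convex order is preserved by mixtures and convolutions. By Jensen's inequality, $P^\sigma\preceq P^\tau$ for $\sigma\le\tau$, and every centroid measure of $P$ is dominated by $P$.

**Theorem A.1 ([vH25]).** *There is an absolute constant $c_0\ge1$ such that the law of every $s$-subgaussian $X$ is dominated in the convex order by $\mathcal N(\mathbb EX,c_0^2s^2I)$.*

For completeness we recall the argument of [Liu25, vH25]. It starts from Talagrand's theorem [Ver18, Section 8.6]: a centered $s$-subgaussian vector $Z$ satisfies
$$\mathbb E\max_{t\in\mathcal T}\langle t,Z\rangle\le Cs\,\mathbb E\max_{t\in\mathcal T}\langle t,G\rangle$$
for every finite set $\mathcal T$.

*Proof.* Assume $\mathbb EX=0$. By monotone convergence it suffices to treat $f(x)=\max_{i\le m}(\langle a_i,x\rangle+b_i)$. Let $I$ be a maximizing index at $X$, let $\bar b=\mathbb Eb_I$, and fix $\eta>0$. Let $\mathcal T_r$ consist of the vectors $(a_{i_1},\dots,a_{i_r})$ with $\frac1r\sum_lb_{i_l}\ge\bar b-\eta$.

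The concatenation $Z$ of $r$ independent copies of $X$ is $O(s)$-subgaussian. The law of large numbers and uniform integrability give
$$\liminf_{r\to\infty}\tfrac1r\,\mathbb E\max_{t\in\mathcal T_r}\langle t,Z\rangle\ge\mathbb E\langle a_I,X\rangle=\mathbb Ef(X)-\bar b.$$
By Talagrand's theorem, for a suitable $c_0$, each term on the left is at most
$$\tfrac1r\,\mathbb E\max_{t\in\mathcal T_r}\langle t,c_0sG\rangle\le\mathbb Ef(c_0sG)-\bar b+\eta.$$
Let $\eta\to0$. ∎

Consequently, if every cell of a partition is $s$-subgaussian, its centroid measure satisfies
$$\nu\preceq P\preceq\nu^{c_0s}.\tag{1}$$

**Lemma A.2.** *If $f\ge0$ is convex and $\|\Delta\|\le\rho/6$, then $f(x+\Delta)\le(1+6\|\Delta\|/\rho)\,\mathbb Ef(x+\rho G)$.*

*Proof.* Let $v$ be a subgradient at $x+\Delta$, and let $E=\mathbb Ef(x+\rho G)$. We have
$$f(x+\rho G)\ge f(x+\Delta)+\rho\langle v,G\rangle-\|v\|\|\Delta\|.$$
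Taking expectations gives $f(x+\Delta)\le E+\|v\|\|\Delta\|$. Since $f\ge0$, we also have $f(x+\rho G)\ge\rho\langle v,G\rangle_+-\|v\|\|\Delta\|$. Hence $E\ge\|v\|\rho(1/\sqrt{2\pi}-1/6)\ge\|v\|\rho/6$. Combine the two bounds. ∎

### A.2 Differential Privacy

Neighboring datasets differ by replacing one record. We use three standard facts, for $\varepsilon\le1$ and $\delta\le1/2$.

- **Gaussian mechanism [BS16].** Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$, with Gaussian noise of standard deviation $C\Delta\sqrt{T\log(1/\delta)}/\varepsilon$ per coordinate, is $(\varepsilon,\delta)$-DP.
- **Exponential mechanism [MT07].** Given a score of sensitivity $\Delta$ on a finite set $\mathcal V$, it is $\varepsilon$-DP. With probability $1-\beta$, it returns an element whose score is within $2\Delta\log(|\mathcal V|/\beta)/\varepsilon$ of the minimum.
- **Group privacy.** An $(\varepsilon,\delta)$-DP algorithm is $(m\varepsilon,me^{m\varepsilon}\delta)$-DP with respect to changing $m$ records.

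## B Theoretical Analysis

### B.1 Privacy and Scalability Analysis

Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Set
$$N=\frac{\varepsilon n}{\sqrt{d\log(1/\delta)}\,\log^2(2/\beta)},\qquad L=\frac{\log N}{30}.$$
We assume that $N$, and hence $L$, exceeds a sufficiently large absolute constant. The data lies in the unit ball, and there are two ways to answer queries.

- **Empirical version.** Here $P$ is uniform on the dataset. Each query is computed on all records, with Gaussian noise of standard deviation $C\sqrt{T\log(1/\delta)}/(\varepsilon n)$.
- **Population version.** The records are i.i.d. from $P$. Each query is computed on its own batch of $n'=\lfloor n/T\rfloor$ records, with noise of standard deviation $C\sqrt{\log(1/\delta)}/(\varepsilon n')$.

**Theorem B.1.** *Both versions of Algorithm 1 are $(\varepsilon,\delta)$-DP and run in time $O(n^{3/2}d)$. With probability $1-\beta/2$, every answer is within $e^{-7L}$ of $v(B)$ in Euclidean norm.*

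*Proof.* Each query is determined by earlier answers and data-independent randomness. Its sensitivity is at most $3/n$ in the first version and $3/n'$ in the second, where each record enters only one query. The Gaussian mechanism gives privacy.

For each record we maintain whether it lies in the current $U$ and $B$. A query then costs $O(nd)$. Since $T=O(N^{2/5}\log(2/\beta))=O(\sqrt n)$, the time bound follows.

With probability $1-\beta/4$, all $T$ noise vectors have norm at most $C\sqrt{dL\log(2/\beta)}$ times their standard deviation. In both versions this is at most $C\sqrt L\,e^{12L}/N\le e^{-7L}/2$.

In the population version, a batch is independent of its query, and $\|(1,X)\|\le\sqrt2$. By McDiarmid's inequality, with probability $1-\beta/4$ all sampling errors are at most
$$C\sqrt{\log(T/\beta)/n'}\le C\sqrt L\,e^{-9L}\le e^{-7L}/2.\qquad∎$$

### B.2 Domination via $k$-Means Clustering

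Let $P$ have a finite second moment. For a countable partition $\Pi$ with cell masses $p_j$ and centroids $c_j$, define
$$\operatorname{cost}(\Pi)=\mathbb E\|X\|^2-\sum_jp_j\|c_j\|^2,\qquad \mathsf H(\Pi)=\sum_jp_j\log(1/p_j).$$
The first quantity is the $k$-means cost. Let $\mathsf{OPT}_k$ be its minimum over partitions into $k$ cells. We consider partitions of finite entropy. The *penalized cost* is
$$\operatorname{cost}(\Pi)+\lambda\mathsf H(\Pi)=\mathbb E\|X\|^2-\sum_{B\in\Pi}P(B)\Psi(B).$$
A partition is *$\lambda$-stable* if no cut of a cell by a halfspace lowers the penalized cost.

Suppose $B$ is split into $B'$ and $B''$, with $q=P(B')/P(B)\in(0,1)$, and let $h$ be the binary entropy. The variance decomposition and $h(q)\le q\log(e/q)$ give
$$\begin{aligned}q\Psi(B')+(1-q)\Psi(B'')-\Psi(B)&=\frac{q}{1-q}\|c_{B'}-c_B\|^2-\lambda h(q)\\&\ge q\Big(\|c_{B'}-c_B\|^2-\lambda\log\frac eq\Big).\end{aligned}\tag{2}$$

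**Theorem B.2.**

1. *The centroid measure $\nu$ of a $\lambda$-stable partition satisfies $\nu\preceq P\preceq\nu^\sigma$ with $\sigma=c_0\sqrt{3\lambda/2}$.*
2. *Suppose $\nu_0$ has at most $k$ atoms and $\nu_0\preceq P\preceq\nu_0^{\sigma_0}$, where $\sigma_0>0$. Then every partition satisfies*
$$\operatorname{cost}(\Pi)\ge\mathsf{OPT}_k-2\sigma_0^2\,\mathsf H(\Pi).\tag{3}$$
*Moreover, an optimal $k$-means partition has a $4\sigma_0^2$-stable refinement of entropy at most $2\log k$.*

*Proof.* **Part 1.** Fix a cell $B$, a unit vector $u$ and $t>0$. Apply (2) to $B'=B\cap\{\langle u,x-c_B\rangle>t\}$. If $q>0$, then $\|c_{B'}-c_B\|\ge t$, and stability gives $q\le e^{1-t^2/\lambda}$. The two-sided tail is thus at most $\min(1,2e^{1-t^2/\lambda})\le2e^{-t^2/3\lambda}$. Now apply (1).

**Part 2.** Consider the convex function
$$f(x)=\sup_j\big\{\langle c_j,x\rangle-\tfrac12\|c_j\|^2+\sigma_0^2\log p_j\big\}\le\tfrac12\|x\|^2.$$
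Using the $j$-th term on the $j$-th cell gives $\mathbb E_Pf\ge\frac12\sum_jp_j\|c_j\|^2-\sigma_0^2\mathsf H(\Pi)$. For any $y$,
$$f(y+\sigma_0G)=\tfrac12\|y\|^2+\sigma_0\langle y,G\rangle+\sup_j\big\{\sigma_0\langle c_j-y,G\rangle-\tfrac12\|c_j-y\|^2+\sigma_0^2\log p_j\big\}.$$
Bound the supremum by a log-sum-exp at temperature $\sigma_0^2$. By Jensen's inequality, its expectation is at most $\sigma_0^2\log\sum_jp_j=0$. Hence $P\preceq\nu_0^{\sigma_0}$ implies
$$\sum_jp_j\|c_j\|^2\le\mathbb E_{\nu_0}\|y\|^2+2\sigma_0^2\,\mathsf H(\Pi).$$

Next, apply $\nu_0\preceq P$ to $\max_i(2\langle y_i,x\rangle-\|y_i\|^2)$, where the $y_i$ are the atoms of $\nu_0$. This gives $\mathsf{OPT}_k\le\mathbb E\|X\|^2-\mathbb E_{\nu_0}\|y\|^2$, and (3) follows.

Set $\lambda=4\sigma_0^2$, and let $\Pi_0$ be an optimal $k$-means partition. Call a refinement with no larger penalized cost a *successor*. By (3), every successor of $\Pi_0$ has entropy at most $2\log k$. Choose $\Pi_{t+1}$ to be a successor of $\Pi_t$ whose entropy is within $2^{-t}$ of the supremum over successors.

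By monotone convergence, the common refinement of all the $\Pi_t$ is countable up to a null set and has entropy $\lim_t\mathsf H(\Pi_t)$. It is a successor of each $\Pi_t$. A further profitable cut would give a successor of every $\Pi_t$ with entropy above this limit, which is impossible. ∎

### B.3 Finding Stable Clusters

From now on $P$ is supported on the unit ball, $\lambda=1/L$ and $s=16/\sqrt L$.

**Lemma B.3.** *Suppose $P(B)>0$ and $B$ is not $s$-subgaussian. With probability at least $e^{-5L}/4$, a random halfspace $H$ satisfies*
$$\max\{\Psi(B\cap H),\Psi(B\setminus H)\}\ge\Psi(B)+2e^{-L}.$$

*Proof.* Write $P_B$ for the conditional law. There are a unit vector $u$ and a number $t$ such that, with $Y(x)=\langle u,x-c_B\rangle$ and $a=t^2/2s^2$,
$$q:=P_B(Y>t)>e^{-a},\qquad a>\log2,\qquad t<2.$$
In particular, $t>s$ and $a<L/128$.

*A shifted halfspace works.* Put $\kappa=\sqrt L=16/s$ and $w=\kappa\,(u,\,-\langle u,c_B\rangle-t/2)$, so that $\|w\|^2\le5L$. Suppose first that $(g,g_0)\sim\mathcal N(w,I)$. Then $\langle g,x\rangle+g_0$ is Gaussian with mean $\kappa(Y(x)-t/2)$ and variance at most 2.

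A point with $Y(x)>t$ misses $H$ with probability at most $e^{-\kappa^2t^2/16}=e^{-32a}\le1/8$. By Markov's inequality, with probability at least $3/4$,
$$q':=P_B(H)\ge q/2\ge e^{-2a}.\tag{4}$$

A point with $Y(x)=t/4-z$, where $z\ge0$, lies in $H$ with probability at most $e^{-8a}e^{-\kappa^2z^2/4}$. Also $ze^{-\kappa^2z^2/4}\le1/\kappa\le t/16$. So the quantity $\mathbb E_{P_B}[(t/4-Y)_+\mathbf 1_H]$ has mean at most $2^{-7}qt/16$ over the choice of $H$. By Markov's inequality again, with probability at least $3/4$,
$$\mathbb E_{P_B}[(t/4-Y)_+\mathbf 1_H]\le qt/16.\tag{5}$$

When (4) and (5) hold,
$$\mathbb E_{P_B}[Y\mathbf 1_H]\ge q't/4-qt/16\ge q't/8.$$
Thus $q'<1$, and $\|c_{B\cap H}-c_B\|^2\ge t^2/64=8\lambda a$. Moreover, $\log(e/q')\le1+2a\le4a$. The right side of (2) is therefore at least
$$4\lambda aq'\ge\tfrac2Le^{-L/64}\ge2e^{-L}.$$
So one of the two parts gains at least this much.

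*Removing the shift.* We have shown that the desired event has probability at least $1/2$ under $\mathcal N(w,I)$. The likelihood ratio of $\mathcal N(w,I)$ to $\mathcal N(0,I)$ has second moment $e^{\|w\|^2}\le e^{5L}$. By Cauchy–Schwarz, the event has probability at least $e^{-5L}/4$ under $\mathcal N(0,I)$. ∎

**Lemma B.4.** *Outside an event of probability $\beta/2$, the following holds whenever all answers are within $e^{-7L}$ of the truth. Algorithm 1 does not abort, and $K\le2e^{4L}$. With $U$ the final remainder, the sets $B_1\cup U,B_2,\dots,B_K$ are all $3s$-subgaussian. Furthermore, $P(B_1)\ge e^{-L}$ and $P(U)\le2e^{-3L}$.*

*Proof.* **Accuracy.** If $\hat p_B\ge e^{-5L}$, then
$$|P(B)/\hat p_B-1|\le e^{-2L},\qquad\|\hat m_B/\hat p_B-c_B\|\le2e^{-2L}.\tag{6}$$
Hence $|\hat\Psi(B)-\Psi(B)|\le e^{-L}/4$. Every accepted move therefore raises $\Psi$ by at least $e^{-L}/2$.

**Counting.** Always $\lambda\log P(B)\le\Psi(B)\le1+\lambda\log P(B)$. So a descent from $U$ makes at most $2e^L$ moves. Likewise, any $B\subseteq U$ with $\Psi(B)\ge\Psi(U)$ has
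$$P(B)\ge e^{-L}P(U)\ge e^{-4L}/2.\tag{7}$$
This gives $P(B_1)\ge e^{-L}$ and $K\le2e^{4L}$. Step (b) is executed at most $6e^{5L}\le e^{6L}$ times, so fewer than $T$ queries are made. The stopping rule gives $P(U)\le2e^{-3L}$.

**The cells are subgaussian.** Call an execution of step (b) *unlucky* if $B$ is not $s$-subgaussian and none of the $M$ halfspaces satisfies Lemma B.3. Given the past, this has probability at most $e^{-6L}\beta/2$. We exclude the event that one of the first $e^{6L}$ executions is unlucky.

If $B$ is not $s$-subgaussian, some queried set then gains $2e^{-L}$ in true potential. By (7) its estimated mass is at least $e^{-5L}$, so it passes the test in step (c). Hence a descent stops only at an $s$-subgaussian set.

**The remainder.** The share of $U$ in $B_1\cup U$ is $\omega\le2e^{-2L}$, and adding $U$ moves the centroid by at most $2\omega$. The $3s$-subgaussian tail bound is trivial for $t\le3s$ and for $t\ge2$. Between these values, $t-2\omega\ge t/2$, so the tail of $B_1\cup U$ is at most
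$$2e^{-t^2/8s^2}+\omega\le4e^{-t^2/8s^2}.$$
Since $\min(1,4y)\le2\sqrt y$, it is also at most $2e^{-t^2/16s^2}\le2e^{-t^2/2(3s)^2}$. ∎

### B.4 Utility Analysis

**Theorem B.5.** *For every $K\ge2$, every distribution $P$ on the unit ball has a partition into at most $K$ cells whose centroid measure satisfies $\nu\preceq P\preceq\nu^{\sigma}$, with $\sigma\le C/\sqrt{\log K}$. For $d\ge2K$, there is a $P$ for which every $K$-atom measure with this property needs $\sigma^2\ge1/(4\log2K)$.*

*Proof.* If $K$ is bounded by a constant, use one cell, which is $O(1)$-subgaussian. Otherwise run Algorithm 1 with exact answers, $\beta=1/2$ and $L=\frac14\log(K/2)$. Then apply Lemma B.4 and (1).

For the lower bound, let $P$ be uniform on $e_1,\dots,e_{2K}$. Then $\mathsf{OPT}_K=1/2$, while the partition into singletons has cost 0 and entropy $\log2K$. Apply (3). ∎

**Theorem B.6.** *With probability $1-\beta$, either version of Algorithm 1 outputs a spherical GMM, with at most $N$ components, that is $\big(C/\sqrt{\log N},\,N^{-1/30}\big)$-conservative for $P$.*

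*Proof.* Work on the events of Theorem B.1 and Lemma B.4. Let $\nu=\sum_jp_j\delta_{c_j}$ be the centroid measure of $B_1\cup U,B_2,\dots,B_K$. By (1),
$$\nu\preceq P\preceq\nu^{\sigma_1},\qquad\sigma_1=48c_0/\sqrt L.$$

Write the output as $Q=\hat\nu^{\sqrt2\sigma_1}$, where $\hat\nu=\sum_j\hat w_j\delta_{\hat c_j}$. By (6) and the bound $\omega\le2e^{-2L}$, every $j$ satisfies
$$\hat w_j/p_j=1+O(e^{-2L}),\qquad\|\hat c_j-c_j\|=O(e^{-2L}).$$

Let $f\ge0$ be convex. Apply Lemma A.2 to each component with $\rho=\sigma_1$, and integrate over the blur already present. Shifting the centers and changing the weights together cost a factor $1+O(\sqrt L\,e^{-2L})\le1+e^{-L}$. Therefore
$$\mathbb E_Pf\le\mathbb E_{\nu^{\sigma_1}}f\le(1+e^{-L})\,\mathbb E_Qf$$
and
$$\mathbb E_Qf\le(1+e^{-L})\,\mathbb E_{\nu^{\sqrt3\sigma_1}}f\le(1+e^{-L})\,\mathbb E_{P^{2\sigma_1}}f.$$
Finally, $e^{-L}=N^{-1/30}$. ∎

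### B.5 Mixtures without Separation

**Theorem B.7.** *Let $P$ be a mixture of $k$ $s$-subgaussian distributions whose means have norm at most $R$, where $k,s,R$ are known. Put $\varrho=R+s$ and $\sigma=\sqrt2c_0s$, and let $0<\alpha<\varrho$. There is an $\varepsilon$-DP algorithm that takes*
$$n=\tilde O\Big(\big(kd+\log(1/\beta)\big)\Big(\frac{\varrho^2}{\alpha^2}+\frac{\varrho}{\alpha\varepsilon}\Big)\Big)$$
*samples and outputs a $k$-atom measure $\hat\nu$. With probability $1-\beta$, the GMM $Q=\hat\nu^\sigma$ satisfies*
$$\mathbb E_Pf-\alpha\le\mathbb E_Qf\le\mathbb E_{P^\sigma}f+\alpha$$
*for all convex 1-Lipschitz $f$.*

*Proof.* Let $\nu$ be the mixing distribution of the means, and let $\sigma_0=c_0s$. By Theorem A.1, $\nu\preceq P\preceq\nu^{\sigma_0}$.

**Test functions.** Let $\mathcal F$ consist of the maxima of $k$ affine functions with slopes of norm at most 1 and intercepts in $[-2R,2R]$. Let $f$ be convex and 1-Lipschitz with $f(0)=0$. Given any $k$ points in the ball of radius $R$, the maximum of tangent planes to $f$ at these points belongs to $\mathcal F$. It is at most $f$ everywhere and equals $f$ at those points.

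**Nets.** Every measure below has mean norm at most $R+\sigma_0\sqrt d$. Discretizing the parameters gives a finite $\mathcal F_0\subset\mathcal F$ that approximates each member of $\mathcal F$ to within $\alpha/20$ in expectation under all these measures. It also gives an $\alpha/20$-net $\mathcal V$, in $W_1$, of the $k$-atom measures on the ball of radius $R$. Both sets have logarithmic size $O(kd\log(2\varrho d/\alpha))$.

**Estimates.** Truncate each $f\in\mathcal F_0$ to $[-\Theta,\Theta]$, where $\Theta=3R+Cs\sqrt{\log(2k\varrho/\alpha)}$. A union bound over the $k$ slopes shows that this changes $\mathbb E_Pf$ by at most $\alpha/20$. Let $\hat{\mathbb E}f$ be the sample mean of the truncation. By Hoeffding's inequality, with probability $1-\beta/2$ we have $|\hat{\mathbb E}f-\mathbb E_Pf|\le\alpha/10$ for all $f\in\mathcal F_0$.

**Selection.** Run the exponential mechanism on $\mathcal V$ with the score
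$$S(\mu)=\max_{f\in\mathcal F_0}\max\big\{\mathbb E_\mu f-\hat{\mathbb E}f,\ \ \hat{\mathbb E}f-\mathbb E_{\mu^{\sigma_0}}f\big\}.$$
Its sensitivity is $2\Theta/n$. The net point nearest to $\nu$ has score at most $3\alpha/20$. So with probability $1-\beta/2$, the output has $S(\hat\nu)\le\alpha/4$. It follows that, for all $f\in\mathcal F$,
$$\mathbb E_{\hat\nu}f\le\mathbb E_Pf+\alpha,\qquad\mathbb E_\nu f\le\mathbb E_Pf\le\mathbb E_{\hat\nu^{\sigma_0}}f+\alpha.$$

**All convex losses.** Taking tangent planes at the atoms of $\hat\nu$, and then at those of $\nu$, shows that every convex 1-Lipschitz $f$ satisfies
$$\mathbb E_{\hat\nu}f\le\mathbb E_Pf+\alpha,\qquad\mathbb E_\nu f\le\mathbb E_{\hat\nu^{\sigma_0}}f+\alpha.$$
Gaussian smoothing preserves this class of functions. Applying the first inequality to $x\mapsto\mathbb Ef(x+\sigma G)$ gives $\mathbb E_Qf\le\mathbb E_{P^\sigma}f+\alpha$. Applying the second to $x\mapsto\mathbb Ef(x+\sigma_0G)$ gives $\mathbb E_Pf\le\mathbb E_{\nu^{\sigma_0}}f\le\mathbb E_Qf+\alpha$. ∎

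## C Lower Bounds

The output in this section may be any distribution. The second part is a reconstruction argument in the style of [DN03].

**Theorem C.1.** *Let $\varepsilon\le1$ and $\delta\le\varepsilon/100$, and let $\varepsilon n$ exceed a large constant. Consider an $(\varepsilon,\delta)$-DP algorithm, and suppose one of the following holds. In each case the guarantee is required with probability $0.99$ for every dataset $P$ of $n$ points in the unit ball.*

1. *The output $Q$ is $(\sigma,0.01)$-conservative for $P$.*
2. *We have $d\ge C\log(\varepsilon n)$, and every nonnegative convex 1-Lipschitz $f$ satisfies*
$$\mathbb E_Pf\le1.01\,\mathbb E_Qf+0.01,\qquad\mathbb E_Qf\le1.01\,\mathbb E_{P^\sigma}f+0.01.$$

*Then $\sigma\ge c/\sqrt{\log(\varepsilon n)}$.*

*Proof.* Let $m=\lfloor1/\varepsilon\rfloor$. By group privacy, the algorithm is $(1,0.03)$-DP with respect to changing $m$ records. Suppose $\sigma<c/\sqrt{\log(\varepsilon n)}$ for a small constant $c$.

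**Case 1.** Let $P$ have all records at the origin, and let $P'$ move $m$ of them to $e_1$. Take $f(x)=(x_1-\frac12)_+$. A valid output for $P'$ has $\mathbb E_Qf\ge m/(2.02n)\ge1/(5\varepsilon n)$. A valid output for $P$ has $\mathbb E_Qf\le1.01\,\sigma e^{-1/(8\sigma^2)}$, which is smaller.

So the two sets of valid outputs are disjoint. Privacy then gives $0.99\le0.01e+0.03$, a contradiction.

**Case 2.** Let $r=\lfloor n/m\rfloor\le2\varepsilon n$. Since $d\ge C\log(\varepsilon n)$, there are unit vectors $v_{i,b}$, for $i\le r$ and $b\in\{0,1\}$, whose pairwise inner products are at most $0.005$. For $z\in\{0,1\}^r$, let $P_z$ contain $m$ copies of each $v_{i,z_i}$, with any remaining records at the origin.

Suppose $Q$ is valid for both $P_z$ and $P_{z'}$, where $z$ and $z'$ differ in a fraction $\gamma$ of the coordinates. Let
$$f(x)=\max\Big\{0,\ \max_{i:\,z_i\ne z_i'}\langle v_{i,z_i},x\rangle\Big\}.$$
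Then $\mathbb E_{P_z}f\ge\gamma/2$, while
$$\mathbb E_{P_{z'}^\sigma}f\le0.005+\sigma\sqrt{2\log(r+1)}\le0.01.$$
Chaining the two guarantees through $Q$ gives $\gamma\le0.07$.

Now choose $z$ uniformly, and decode the output to any $z'$ for which it is valid. The expected fraction of wrong bits is at most $0.08$. But each bit affects only $m$ records, so each is guessed wrongly with probability at least $0.97/(1+e)>0.26$. This is a contradiction. ∎
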